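# WHEN SEPARATE VALIDATION DATA IDENTIFY THE MODEL STRUCTURE WITH PROBABILITY ONE

Claude

*Autonomous unpublished manuscript*

**Keywords.** System Identification, Order Selection, Validation, Strong Consistency, Recurrence.

## Abstract

We give a necessary and sufficient condition for separate validation data to identify the simplest optimal model structure with probability one. The system and the models may be non-linear, and the system need not belong to the model set. When some competing structure has one or two superfluous parameters, the usual procedure fails with probability one, apart from degenerate cases, however long the validation sequence is. Averaging over three parameter estimates restores consistency, and a series test determines the admissible splits. With the data split in half, the critical number of estimates is $\log\log l/\log\varphi$, where $\varphi$ is the golden ratio.

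## 1 Introduction

A common way to choose a model structure is to fit each candidate to one part of the data and compare the fitted models on the remainder. Johansen and Weyer [1] showed that the expected prediction error of the resulting model converges with probability one to the best value in the model set. They contrast the procedure with MDL, which converges to the simplest true structure, and with AIC, which does not. They do not decide this question for validation, and they leave the choice of split open. We answer both questions for convergence with probability one.

Suppose $N$ observations are available. The first $Km$ are dealt into $K$ estimation sets of size $m=m(N)$. Every structure is fitted to each set, and its $K$ validation errors on the remaining data are added. The procedure of [1] has $K=1$. Let $N_m$ be the record length at which the size $m$ is first used, and let $d$ be the smallest number of superfluous parameters in a competing structure. Our main result is that the simplest optimal structure is selected for all large $N$ with probability one if

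$$\sum_{m}\frac1m\Big(\frac{m}{N_m}\Big)^{(Kd-2)/2}<\infty, \qquad (1)$$

and with probability zero otherwise.

The series always diverges when $Kd\le2$. Hence ordinary validation is not strongly consistent for the order of an AR or ARX model, even though it is consistent in probability when $m/N\to0$. The reason is that the superfluous estimates, multiplied by $m$, behave like a random walk in $Kd$ dimensions. The larger structure wins when this walk enters a certain ball. More validation data shrink the ball, but a second order effect of estimating the other parameters keeps its radius of order one. In one or two dimensions the walk keeps returning to it. We also give two ways around this obstruction, each with its exact threshold.

Consistency of validation *in probability* is well understood for independent data; see Shao [2], Yang [3] and the surveys [4, 5]. Convergence with probability one is known for penalized criteria, where Hannan and Quinn [6] found the critical penalty (see [7] for misspecified models). It is also known for predictive least squares [8] and for cross-validation with an added penalty [9]. We know of no corresponding characterization for unpenalized validation, even for linear regression with independent data.

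The Brownian estimates below are variants of those of Dvoretzky and Erdős [10] and Spitzer [11]. Planar walks with stationary increments that obey the central limit theorem are recurrent [12, 13]. We need more, namely visits to a prescribed disc while other sums take prescribed values. For this we combine Lamperti's Lyapunov method [14] with a perturbed test function [15].

Section 2 contains the assumptions and the recurrence results. The identification procedure is analysed in section 3, and section 4 concludes.

## 2 Main Assumptions and Preliminary Results

We write $|\cdot|$ for the Euclidean norm and $C$ for constants that may change from line to line.

**Assumption S1.** The observations $z_t=(u_t,y_t)$ are a time-invariant function of $(\xi_t,\xi_{t-1},\dots)$, where the vectors $\xi_t$ are independent and identically distributed with moments of all orders. □

Let $\mathcal F_t$ be generated by $\xi_s$, $s\le t$. Fix $\lambda\in(0,1)$ and put $U_t=1+\sum_{j\ge0}\lambda^j|\xi_{t-j}|$.

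**Definition.** A sequence $g_t=g(\xi_t,\xi_{t-1},\dots)$ is *forgetting* if there are constants $C$, $q\geq1$ and $\nu<1$ such that

$$|g_t|\le CU_t^q,\qquad |g_t-g_t'|\le C\nu^k(U_t+U_t')^q$$

whenever the primed quantities are computed from a driving sequence with the same $k$ most recent values. □

This is a stationary and somewhat stronger form of the exponential forgetting in [1, 16]. It covers stable linear systems, in open or closed loop, and contractive non-linear systems. The noise may be Gaussian or discrete. Sums and products of forgetting sequences are forgetting. The property is also preserved when $K$ consecutive samples are stacked and regarded as one time step.

Let $\mathcal S$ be a finite set of model structures. For $S\in\mathcal S$ and $\theta\in\Theta_S$, let $\varepsilon_t(S,\theta)$ be the prediction error, and define

$$h_t(S,\theta)=|\varepsilon_t(S,\theta)|^2,\qquad \overline V(S,\theta)=Eh_t(S,\theta).$$

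**Assumption M1.** Each $\Theta_S$ is compact and convex, and $h_t$ is four times continuously differentiable in $\theta$. It and these derivatives are forgetting, with constants independent of $\theta$. □

**Assumption M2.** There is a structure $S^\star$ such that every other $S\in\mathcal S$ is of one of two kinds.

1. $S$ is *inferior*: $\min_\theta\overline V(S,\theta)>\min_\theta\overline V(S^\star,\theta)$.
2. $S$ is an *extension*: $\theta=(a,b)$ with $b\in R^{d_S}$, $d_S\ge1$, and $S^\star$ is obtained by setting $b=0$. Moreover, $\overline V(S,\cdot)$ has a unique minimizer, which is interior, has $b=0$, and has a positive definite Hessian.

There is at least one extension, and $d$ denotes the smallest $d_S$. □

We compare $S^\star$ with one extension at a time. After an affine change of coordinates that preserves the set $b=0$, we may take the minimizer to be $0$ and the Hessian to be $I$. With derivatives evaluated at $0$, define

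$$s_t=-\partial_bh_t,\qquad \alpha_t=-\partial_ah_t,\qquad \Phi_t=\partial_b\partial_ah_t,\qquad \Gamma=\partial_b\partial_a^2\overline V .$$

The three sequences have zero mean. The *long-run covariance* of a zero-mean forgetting sequence $g_t$ is $\sum_kEg_0g_k^T$.

**Assumption M3.** For every extension, the stacked sequence $(s_{K(j-1)+1},\dots,s_{Kj})$, $j\ge1$, has a non-singular long-run covariance. □

This holds for all $K$ when the output is scalar and the optimal prediction error is a non-zero white noise independent of the past. The covariance is then a positive multiple of $I$.

The second order effect mentioned in the introduction is the quadratic map

$$c(\alpha,\Phi)=-\Phi\alpha-\tfrac12\Gamma[\alpha,\alpha]. \qquad (2)$$

Call an extension *coupled* if the range of the long-run covariance of $(s_t,\alpha_t,\Phi_t)$ contains a point $(0,\alpha,\Phi)$ with $c(\alpha,\Phi)\ne0$.

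**Assumption M4.** If $Kd\le2$, some extension with $d_S=d$ is coupled. □

This is a mild condition. Suppose $(s_t,\alpha_t)$ has a non-singular long-run covariance, and that in the Gaussian limit of the normalized sums $\Phi$ is not a linear function of $(s,\alpha)$. Then $\Phi$ can be varied within the range while $(s,\alpha)$ is held fixed, so the extension is coupled.

We check the two standard cases. In a linear regression $\Gamma=0$. Up to a change of coordinates, $\Phi_t$ is $\zeta_tx_t^T$, where $x_t$ contains the regressors of $S^\star$ and $\zeta_t$ contains the additional regressors minus their projections on $x_t$.

**Example 1.** Consider a stable AR($p$) system with noise $e_t$ and $p\ge1$, and the extension AR($p+1$), so that $d=1$. Here $\zeta_t$ is the backward prediction error. Expressing both sides by sample autocovariances shows that $\sum_t\zeta_ty_{t-i}=\sum_te_ty_{t-(p+1-i)}$ up to boundary terms. Let $v$ be the coordinate corresponding to $e_tx_t$, and let $\tilde v$ be $v$ in reverse order. Then $c$ is a non-zero multiple of $\tilde v^T(Ex_tx_t^T)^{-1}v$, which does not vanish when $\tilde v=v\ne0$. □

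**Example 2.** Consider a stable ARX system $Ay=Bu+e$ of order $p\ge1$, with $A$ and $B$ coprime and with mutually independent zero-mean i.i.d. input and noise. Raising the order by one gives $d=2$. By coprimeness, only one linear combination of the enlarged set of regressors, up to scale, is free of the input. Some component $\zeta_t'$ of $\zeta_t$ therefore has a non-zero input part $\sum_k\beta_ku_{t-k}$, and orthogonality to $x_t$ gives $\beta_1=0$. If $\beta_k\neq0$, then $\zeta_t'u_{t-1}$ has a non-zero long-run covariance with $u_tu_{t-k+1}$, whereas $(s_t,\alpha_t)$ has none. So $\Phi$ is not a linear function of $(s,\alpha)$. □

We now collect the probabilistic tools.

**Lemma 1** *Let $g_t$ be forgetting, with zero mean and long-run covariance $\Sigma$, and put $G_m=\sum_{t=1}^mg_t$.*

*(a) The sequence $H_t=\sum_{j\ge1}E[g_{t+j}|\mathcal F_t]$ is forgetting, and $\mu_t=g_t+H_t-H_{t-1}$ is a forgetting martingale difference sequence with covariance $\Sigma$.*

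*(b) For every $\epsilon>0$, with probability one, $U_t=O(t^\epsilon)$ and $|G_{T+n}-G_T|=O((T+n)^\epsilon\sqrt n)$ uniformly in $T\ge0$ and $n\ge1$. For the centred derivatives of $h_t$ of order at most three, this is also uniform in $\theta$.*

*(c) On an enlarged probability space there are a Brownian motion $W$ with covariance $\Sigma$ and a constant $\kappa\in(0,1/4]$ such that $G_m-W(m)=o(m^{1/2-\kappa})$ with probability one.*

*(d) Let $n_T\ge\sqrt T$ be deterministic. With probability one, the conditional law of $(G_{T+n_T}-G_T)/\sqrt{n_T}$ given $\mathcal F_T$ converges to $N(0,\Sigma)$ as $T\to\infty$.*

**Proof.** Replacing $\xi_s$, $s\le t$, by independent copies changes $g_{t+j}$ by at most $C\nu^jU_t^q$ in conditional mean. If the $k$ most recent values are kept, there is a further factor $\nu^k$. Summing over $j$ gives (a), which is Gordin's decomposition [17].

By (a) and Burkholder's inequality, $\|G_{T+n}-G_T\|_p\le C_p\sqrt n$ for every $p$. Markov's inequality with large $p$ and the Borel–Cantelli lemma give (b). For uniformity in $\theta$, apply the same bound on a grid of mesh $1/(T+n)$ and use the next derivative between grid points.

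For (c) we use the strong approximation theorem of [18]. It gives the stated approximation, for some $\kappa>0$, for any zero-mean sequence $g(\xi_t,\xi_{t-1},\dots)$ with all moments and non-singular long-run covariance such that the $L^p$ effect on $g_t$ of resampling $\xi_0$ decays geometrically. Apply it to $\mu_t$, which takes values in the range of $\Sigma$, and note that $H_m=O(m^\epsilon)$.

For (d), replacing the past by an independent copy changes $G_{T+n_T}-G_T$ by at most $CU_T^q=o(\sqrt{n_T})$ in conditional mean. The modified sum is independent of $\mathcal F_T$ and satisfies the central limit theorem. □

We shall also use the following consequence of Lévy's zero-one law, valid for events $A_m\in\mathcal F_\infty$:

$$\limsup_mP(A_m|\mathcal F_m)>0\ \text{ w.p. 1}\quad\Longrightarrow\quad A_m\text{ occurs infinitely often w.p. 1.} \qquad (3)$$

Indeed, for $m\ge k$ the conditional probability is at most $P(\bigcup_{j\ge k}A_j|\mathcal F_m)$, which tends to the indicator of the union.

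**Lemma 2** *Let $W$ be a non-singular Brownian motion in $R^D$. Let $W'$ be an independent Brownian motion, and let $\mathcal O$ be an open set that meets the range of its covariance. Let $B_j$ be balls of radius $\epsilon_j\sqrt{M_j}$, with $\epsilon_j\le1/2$, centred within distance $C\sqrt{M_j}$ of the origin.*

*(a) Suppose $M_{j+1}\ge4M_j$ and $\sum p_j=\infty$, where $p_j=\epsilon_j^{D-2}$ if $D\ge3$ and $p_j=1/\log(1/\epsilon_j)$ if $D=2$. With probability one, for infinitely many $j$ there is $t\in[M_j,2M_j]$ with $W(t)\in B_j$ and $W'(t)/\sqrt t\in \mathcal O$.*

*(b) Suppose $M_{j+1}\ge2M_j$ and $\sum\epsilon_j^D=\infty$. With probability one, $W(M_j)\in B_j$ infinitely often.*

**Proof.** Let $F_j$ be the event $|(W,W')(M_j/2)|\le A\sqrt{M_j}$. Condition on the paths up to time $M_j/2$, and suppose $F_j$ holds.

The expected time that $W$ spends in $B_j$ during $[M_j,2M_j]$ is at least a constant times $\epsilon_j^DM_j$. Given a visit, it is at most

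$$\int_0^{M_j}\min\{1,\,C(\epsilon_j^2M_j/u)^{D/2}\}\,du\le C\epsilon_j^DM_j/p_j .$$

A visit therefore has probability at least a constant times $p_j$. Independently, by scaling and the support theorem, $W'(t)/\sqrt t$ stays in $\mathcal O$ throughout the interval with probability bounded away from zero. By the conditional Borel–Cantelli lemma, the conclusion of (a) holds almost surely on the event $\sum p_j1_{F_j}=\infty$.

The probability $\eta$ that $F_j$ fails does not depend on $j$. If $\sum p_j1_{F_j}\le L$ on an event $F$, then $\sum p_j(P(F)-\eta)\le L$, which forces $P(F)\le\eta$. So the sum diverges with probability at least $1-\eta$. Letting $A\to\infty$ proves (a).

The proof of (b) is the same with $p_j=\epsilon_j^D$, using the conditional density of $W(M_j)$. □

Strong approximation cannot resolve a ball of fixed radius. The next lemma does so.

**Lemma 3** *Let $g_t=(g_t^1,g_t^2)$ be as in Lemma 1, where $g_t^1$ has dimension one or two and a non-singular long-run covariance. There is a constant $\rho$ with the following property. Let $x$ be any point, let $y=(0,y^2)$ lie in the range of $\Sigma$, and let $\mathcal O$ be a neighbourhood of $y$. Then, with probability one,*

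$$|G_m^1-x|\le\rho\quad\text{and}\quad G_m/\sqrt m\in \mathcal O\qquad\text{for infinitely many } m .$$

**Proof.** In dimension one, append a sequence of independent random signs to $g^1_t$. So assume that the dimension is two and, after a linear transformation, that the long-run covariance of $g_t^1$ is $I$.

Let $H_t$ and $\mu_t$ be given by Lemma 1(a) for $g^1_t$. Define

$$X_t=G_t^1+H_t-x,\qquad Q_t=\sum_{j\ge1}E[\mu_{t+j}\mu_{t+j}^T-I\,|\,\mathcal F_t].$$

Then $X_{t+1}-X_t=\mu_{t+1}$, and

$$E[\mu_{t+1}\mu_{t+1}^T+Q_{t+1}\,|\,\mathcal F_t]=I+Q_t. \qquad (4)$$

Choose $q$ such that $|H_t|,|\mu_t|,|Q_t|\le CU_t^q$, and put $\gamma=1/(8q)$.

*Step 1: approach.* Choose $\eta$ such that $\mathcal O$ contains the ball of radius $2\eta$ about $y$. Call $m$ *promising* if

$$\tfrac12m^{1/2-\kappa/2}\le|X_m|\le5m^{1/2-\kappa/2},\qquad |G_m/\sqrt m-y|<\eta .$$

Write the Brownian motion of Lemma 1(c) as $(W,AW+W')$, with $W$ planar, $A$ a matrix, and $W'$ independent of $W$. Then $y^2$ lies in the range of the covariance of $W'$. Apply Lemma 2(a) with $M_j=4^j$ and with discs of radius $M_j^{1/2-\kappa/2}$ centred three radii from the origin. Here $p_j$ is of order $1/j$. Hence there are infinitely many promising $m$, with probability one.

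*Step 2: a submartingale.* For $L>1$ define

$$f(z)=(1+|z|^{-1/2})\log(L/|z|),\qquad \Psi_t=f(X_t)+\tfrac12\operatorname{tr}\big(\nabla^2f(X_t)Q_t\big).$$

Let $1\le r\le L$ and $\ell=1+\log(L/r)$. At $|z|=r$ the Laplacian is

$$\Delta f=r^{-5/2}\big(1+\tfrac14\log(L/r)\big)\ge\tfrac14\ell r^{-5/2}. \qquad (5)$$

Also $|\nabla^jf|\le C\ell r^{-j}$ on $r/2\le|z|\le2r$, for $j\le3$.

Suppose $|X_t|=r\le L$ and $U_t\le r^\gamma$. Let $R_{t+1}$ be the event $|\xi_{t+1}|\le(1-\lambda)r^\gamma/2$. Its complement has conditional probability at most $Cr^{-6}$.

On $R_{t+1}$ we have $U_{t+1}\le1+(1+\lambda)r^\gamma/2$. For large $r$ it follows that $|\mu_{t+1}|,|Q_{t+1}|\le Cr^{1/8}$, and then that $U_{t+1}\le|X_{t+1}|^\gamma$. Taylor's formula gives, on $R_{t+1}$,

$$\Psi_{t+1}=f+\nabla f\cdot\mu_{t+1}+\tfrac12\operatorname{tr}\big(\nabla^2f\,(\mu_{t+1}\mu_{t+1}^T+Q_{t+1})\big)+O(\ell r^{-21/8}),$$

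with $f$ and its derivatives evaluated at $X_t$.

By (4), the explicit terms have conditional mean $\Psi_t+\frac12\Delta f(X_t)$. Their conditional $L^2$ norm is at most $C\ell$, so restricting them to $R_{t+1}$ changes the mean by at most $C\ell r^{-3}$. Since $21/8>5/2$, (5) dominates both errors. Thus there is $\rho_0$, independent of $L$ and $x$, such that

$$E[\Psi_{t+1}1_{R_{t+1}}|\mathcal F_t]\ge\Psi_t\qquad\text{if }\ \rho_0\le|X_t|\le L\ \text{ and }\ U_t\le|X_t|^\gamma. \qquad (6)$$

*Step 3: capture.* Let $m$ be promising and large. Then $U_m\le|X_m|^\gamma$ by Lemma 1(b). Take $L=m^{1/2-\kappa/4}$ and $T=m+\lfloor m^{1-\kappa/4}\rfloor$, so that $\Psi_m=(\kappa/4+o(1))\log m$.

Run $\Psi_t$ from time $m$. Stop when $|X_t|\le\rho_0$, when $|X_t|\ge L$, or at time $T$. If some $R_t$ fails at or before that time, stop there with the value $0$ instead. By (6) the stopped process is a submartingale. Its final value is at most $C\log m$, and at most $C$ if it stops with $|X_t|\ge L$.

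By Lemma 1(d), $P(|X_T|<L\,|\,\mathcal F_m)\to0$ along promising $m$, since $L=o(\sqrt{T-m})$. Let $\pi_m$ be the conditional probability of stopping with $|X_t|\le\rho_0$ and no failure. Optional stopping gives

$$(\kappa/4+o(1))\log m\le C(\pi_m+o(1))\log m+C .$$

So $\pi_m$ is bounded away from zero, and by (3) such a stop occurs for infinitely many promising $m$.

At the stopping time $U_t\le\rho_0^\gamma$, so $|G_t^1-x|\le\rho_0+C\rho_0^{1/8}$. This constant is our $\rho$. Finally, Lemma 1(b) shows that $G_t/\sqrt t-G_m/\sqrt m\to0$ uniformly for $m\le t\le T$. Hence $G_t/\sqrt t\in \mathcal O$ when $m$ is large. □

## 3 Consistency of the Identified Structure

Given $N$ observations and $m=m(N)$, define the estimation sets

$$I_i=\{i,\,K+i,\dots,K(m-1)+i\},\qquad i=1,\dots,K .$$

The last $n=N-Km$ observations are used for validation. The procedure is

$$\text{Parameter identification:}\quad \hat\theta_{S,i}=\arg\min_{\theta\in\Theta_S}\frac1m\sum_{t\in I_i}h_t(S,\theta), \qquad (7)$$

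$$\text{Validation:}\quad J_N(S)=\sum_{i=1}^K\frac1n\sum_{t=N-n+1}^{N}h_t(S,\hat\theta_{S,i}), \qquad (8)$$

$$\text{Structure identification:}\quad \hat S_N=\arg\min_{S\in\mathcal S}J_N(S). \qquad (9)$$

Ties may be broken in any measurable way.

**Assumption A1.** The sequence $m(N)$ is deterministic, non-decreasing and unbounded, and $\liminf n/m>0$. □

**Assumption A2.** $m(N+1)\le m(N)+1$. □

These hold for the usual rules, such as a fixed proportion of $N$ or a power of $N$. Recall that $N_m$ is the smallest $N$ with $m(N)=m$, and put $n_m=N_m-Km$.

Fix an extension $S$ and one estimation set, and let $V_m$ be the criterion in (7) for $S$. Write $\hat\theta^1$ for its minimizer and $\hat\theta^0=(\hat a,0)$ for its minimizer within $S^\star$. Let $s,\alpha,\Phi$ be the averages of $s_t,\alpha_t,\Phi_t$ over the set, and put

$$c=c(\alpha,\Phi),\qquad w=-\partial_bV_m(\hat\theta^0).$$

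Let $V'$ and $s'$ be the averages of $h_t$ and $s_t$ over the validation data. We allow $n=\infty$, meaning $V'=\overline V$ and $s'=0$.

**Lemma 4** *Suppose S1, M1 and M2 hold. With probability one, as $m\to\infty$, we have $c=O(m^{-1+\epsilon})$ for every $\epsilon>0$ and $w=s+c+o(1/m)$. Moreover, uniformly in $n$,*

$$V'(\hat\theta^1)-V'(\hat\theta^0)=\tfrac12|w|^2+w\cdot(c-s')+O(m^{-1/4})\,|w|\,\big(|w|+m^{-1}+n^{-1/2}\big). \qquad (10)$$

The factor $|w|$ in the remainder matters, because the wrong decisions occur when $w$ is exceptionally small.

**Proof.** Let $O^*(x)$ mean $O(m^\epsilon x)$ for every $\epsilon>0$. By Lemma 1(b), $V_m-\overline V$ and its first three derivatives are uniformly $O^*(m^{-1/2})$. By M2, both estimates tend to $0$, satisfy their first order conditions, and are $O^*(m^{-1/2})$. Also $\hat a=\alpha+O^*(m^{-1})$ and $c=O^*(m^{-1})$. Expanding $\partial_bV_m$ about $0$ gives $w=s+c+O^*(m^{-3/2})$.

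Put $\delta=\hat\theta^1-\hat\theta^0$, and let $\bar H$ be the average Hessian of $V_m$ on the segment between the two estimates. Then $\bar H\delta=(0,w)$ and $\bar H=I+O^*(m^{-1/2})$, so $\delta=O(|w|)$. The $(b,a)$ block of $\bar H$ is therefore $\Phi+\Gamma[\alpha]+O^*(m^{-1})+O(|w|)$. Inverting $\bar H$ gives

$$\delta_b=w+O^*(m^{-1/2})|w|,\qquad \delta_a=-(\Phi+\Gamma[\alpha])^Tw+O^*(m^{-1})|w|+O(|w|^2).$$

On the other hand,

$$\partial_a\overline V(\hat\theta^0)=\alpha+O^*(m^{-1}),\qquad \partial_b\overline V(\hat\theta^0)=\tfrac12\Gamma[\alpha,\alpha]+O^*(m^{-3/2}).$$

Taylor's formula about $\hat\theta^0$ and (2) now yield

$$\overline V(\hat\theta^1)-\overline V(\hat\theta^0)=\tfrac12|w|^2+w\cdot c+O^*(m^{-1/2})|w|(|w|+m^{-1}).$$

The first two derivatives of $V'-\overline V$ are uniformly $O((m+n)^\epsilon n^{-1/2})$. The increment of $V'-\overline V$ from $\hat\theta^0$ to $\hat\theta^1$ is thus

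$$-s'\cdot w+O^*(m^{-1/2})(m+n)^\epsilon n^{-1/2}|w| .$$

Treating $n\le m^3$ and $n>m^3$ separately, with $\epsilon$ small, gives (10). □

From now on $s$, $c$ and $w$ denote the vectors of dimension $D=Kd_S$ obtained by stacking over the estimation sets, and $\bar w=\sum_iw_i$. Summing (10) gives

$$J_N(S)-J_N(S^\star)=\tfrac12|w|^2+w\cdot c-\bar w\cdot s'+O(m^{-1/4})|w|\big(|w|+m^{-1}+n^{-1/2}\big). \qquad (11)$$

The next lemma reduces inconsistency to a condition on the estimation data alone.

**Lemma 5** *Suppose S1, M1–M3 and A1 hold. Suppose there is $\eta>0$ such that, with probability one, infinitely many of the sizes $m$ in use satisfy*

$$0<|w|\le\frac{m^{-1}+n_m^{-1/2}}{\eta},\qquad |\bar w|\ge\eta|w|,\qquad \tfrac12|w|^2+w\cdot c\le|w|\Big(\frac{n_m^{-1/2}}{\eta}-\frac\eta m\Big). \qquad (12)$$

*Then $J_N(S)<J_N(S^\star)$ infinitely often, with probability one.*

**Proof.** Condition (12) is $\mathcal F_{Km}$-measurable. Let $A_m$ be the event that (12) holds and that, at $N=N_m$,

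$$\bar w\cdot s'\ge2\eta^{-2}n_m^{-1/2}|\bar w| .$$

By M3, $s_t$ has a non-singular long-run covariance. Lemma 1(d) then shows that $P(A_m|\mathcal F_{Km})$ stays bounded away from zero along the large $m$ that satisfy (12). By (3), $A_m$ occurs infinitely often. On $A_m$ the right side of (11) is at most

$$|w|\big(-n_m^{-1/2}/\eta-\eta/m+o(m^{-1}+n_m^{-1/2})\big),$$

which is negative for large $m$. □

We can now prove the main result.

**Theorem 1** *Suppose S1, M1–M4, A1 and A2 hold. Then*

$$P\big(\hat S_N=S^\star\text{ for all large }N\big)=\begin{cases}1&\text{if the series (1) converges,}\\ 0&\text{if it diverges.}\end{cases}$$

**Proof.** Since $N_m$ is increasing, for $Kd\ge3$ the series (1) converges if and only if

$$\sum_j\big(2^j/N_{2^j}\big)^{(Kd-2)/2}<\infty. \qquad (13)$$

*Convergent series.* In this case $Kd\ge3$ and $m/N\to0$. Inferior structures are eventually rejected, by the uniform convergence in Lemma 1(b).

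Let $S$ be an extension, and suppose $J_N(S)\le J_N(S^\star)$ with $N$ large. By (11), $|w|\le C(|c|+|s'|+m^{-1}+N^{-1/2})$. This includes the case $w=0$. Hence

$$|s|\le C(|s'|+N^{-1/2})+m^{-3/4}.$$

Let $W$ be the Brownian motion in $R^D$ that approximates the partial sums of the stacked sequence in M3. Then $ms=W(m)+o(m^{1/2-\kappa})$. Likewise $ns'$ is the sum of the $K$ blocks of $W(N/K)-W(m)$, up to $o(\sqrt N)$. Therefore, with a deterministic $C$,

$$|W(m)|\le C\Big(\frac mN|W(N/K)-W(m)|+\frac m{\sqrt N}+m^{1/2-\kappa}\Big). \qquad (14)$$

We bound the probability that (14) holds for some $N$ with $M\le m(N)\le2M$. Put $r=M/\sqrt{N_M}+M^{1/2-\kappa}$. For $k\ge0$ let $\tau_k$ be the first $t\ge M$ with $|W(t)|\le2^kr$. On $\tau_k<\infty$ define

$$Z_k=\sqrt{N_M}\,\sup_{u\ge0}\frac{|W(\tau_k+u)-W(\tau_k)|}{u+N_M}.$$

By the strong Markov property and scaling, the law of $Z_k$ given $\tau_k<\infty$ is independent of $k$ and $M$, and it has Gaussian tails. The formula for the probability that Brownian motion hits a ball gives

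$$P(\tau_k<\infty)\le C(2^kr)^{D-2}E|W(M)|^{2-D}\le C(2^kr/\sqrt M)^{D-2}.$$

Suppose (14) holds, and take the smallest $k\ge0$ with $|W(m)|\le2^kr$. Then $\tau_k\le m$. Since $N\ge N_M$, we have $|W(N/K)-W(m)|\le4Z_kN/\sqrt{N_M}$, and (14) gives $2^k\le C(1+Z_k)$. Summing over $k$, the required probability is at most

$$C(r/\sqrt M)^{D-2}=C\big(\sqrt{M/N_M}+M^{-\kappa}\big)^{D-2}.$$

By (13) and $D\ge Kd$, this is summable over $M=2^j$. The Borel–Cantelli lemma shows that every extension is eventually rejected.

*Divergent series, $Kd\ge3$.* Take an extension with $d_S=d$. For $M=2^j$ put $r=M/\sqrt{N_{2M}}$. Since (13) fails, $\sum(r/\sqrt M)^{D-2}=\infty$. The terms with $r<M^{1/2-\kappa/2}$ have a finite sum, so we discard them. Of the rest we keep the even or the odd $j$, whichever have an infinite sum.

Fix a unit vector $v\in R^d$. Apply Lemma 2(a), with no condition on $W'$, to the balls with centre $r(v,\dots,v)$ and radius $r/4$. By Lemmas 1(c) and 4, for infinitely many $M$ there is an integer $m\in[M,2M]$ with

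$$|mw-r(v,\dots,v)|\le r/2 .$$

For such $m$, both $|w|$ and $|\bar w|$ lie between positive constant multiples of $r/m$. Moreover $r/m\le n_m^{-1/2}$ and $|c|+1/m=o(r/m)$. So (12) holds for a small fixed $\eta$. By A2 every large $m$ is in use, and Lemma 5 applies.

*The case $Kd\le2$.* Take a coupled extension with $d_S=d$, and a point $y_0=(0,\alpha,\Phi)$ as in the definition. Let $g$ be the sequence $(s_t,\alpha_t,\Phi_t)$ stacked over $K$ consecutive samples, with $g^1$ its $s$-part.

If $\Sigma_1$ is the long-run covariance before stacking, the stacked covariance maps $(v,\dots,v)$ to $(\Sigma_1v,\dots,\Sigma_1v)$. Its range therefore contains $y=(y_0,\dots,y_0)$. Let $c^\star\ne0$ be the value at $y$ of the stacked map (2). Its $K$ blocks are equal.

Let $\rho$ be the constant of Lemma 3, and rescale $y$ so that $|c^\star|=10\rho$. Since (2) is homogeneous of degree two, $mc$ is its value at $G_m/\sqrt m$. Also $ms=G^1_m$. Lemma 3 with $x=-2c^\star$ shows that, infinitely often,

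$$|ms+2c^\star|\le\rho,\qquad |mc-c^\star|<\rho .$$

For large such $m$, Lemma 4 gives $|mw+c^\star|\le3\rho$. Hence

$$7\rho\le m|w|\le13\rho,\qquad m|\bar w|\ge7\rho,\qquad \tfrac12|w|^2+w\cdot c=\tfrac12\big(|w+c|^2-|c|^2\big)\le-\frac{32\rho^2}{m^2}. \qquad (15)$$

This implies (12), whatever the value of $n_m$, and Lemma 5 completes the proof. □

**Corollary 1** *Consider the order selection problems of Examples 1 and 2, under A1 and A2. With $K=1$, a wrong order is selected infinitely often with probability one, for every splitting rule. In Example 1 the same is true with $K=2$. With $K=3$ and $m=\lfloor N/(\log N)^\beta\rfloor$, $\beta>0$, the order estimate in Example 1 is strongly consistent if and only if $\beta>2$.* □

Assumption M4 cannot simply be dropped. Let $y_t=b+e_t$ with Gaussian white noise, and let $S^\star$ be the parameter-free structure $b=0$. With $K=1$, an error at size $m$ requires $|s|\le2\sup_{n\ge n_m}|s'|$. This has probability at most $C\sqrt{m/n_m}$, so $m=\lfloor N^\beta\rfloor$ is strongly consistent for $0<\beta<1/3$.

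The parsimony principle [19] says that superfluous parameters increase the prediction error on average. Our proof determines when this holds along the whole data sequence.

**Corollary 2** *Suppose S1 and M1–M3 hold with $K=1$. Let $\hat\theta_{S,m}$ be fitted to the first $m$ observations, and let $S$ be an extension. If $d_S\ge3$, then with probability one*

$$\overline V(S,\hat\theta_{S,m})>\overline V(S^\star,\hat\theta_{S^\star,m})\quad\text{for all large } m .$$

*If $d_S\le2$ and $S$ is coupled, then with probability one the opposite strict inequality holds for infinitely many $m$.*

**Proof.** Take $n=\infty$ in (10). For $d_S\ge3$, repeat the first part of the proof of Theorem 1, in which (14) becomes $|W(m)|\le Cm^{1/2-\kappa}$. For $d_S\le2$, use (15). □

Thus the failure for $Kd\le2$ would persist even if the expected prediction errors of the fitted models were known exactly.

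One remedy is to use three estimation sets. Another is to give up A2 and enlarge the estimation data only occasionally.

**Theorem 2** *Suppose S1, M1–M3 and A1 hold, and that $m(N)$ takes the values $m_1,m_2,\dots$ with $m_{j+1}\ge2m_j$. Then $\hat S_N=S^\star$ for all large $N$ with probability one if*

$$\sum_j(m_j/N_{m_j})^{Kd/2}<\infty,$$

*and with probability zero otherwise.*

**Proof.** For convergence, follow the first part of the proof of Theorem 1 with $M=m=m_j$. Replace $\tau_k$ by the fixed time $M$, and the event $\tau_k<\infty$ by $|W(M)|\le2^kr$. This event has probability at most $C(2^kr/\sqrt M)^D$ for every $D\ge1$, so the exponent $D-2$ becomes $D$.

For divergence, follow the second part with $M=m=m_j$ and $r=M/\sqrt{N_M}$, using Lemma 2(b) in place of Lemma 2(a). □

Both theorems require $m/N\to0$ for consistency. We finally show how the equal split of [1] can be retained. Let $N=2l$ and validate on the last $l$ observations. In (7), use $K_l$ consecutive blocks of length $m=\lfloor l/K_l\rfloor$ from the first half, where

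$$K_l=\lceil\beta\log\log l\rceil,\qquad \beta>0 .$$

Put $\varphi=(1+\sqrt5)/2$.

**Theorem 3** *Suppose S1, M1 and M2 hold, and that M3 holds with $K=1$. If $\beta>1/\log\varphi$, then $\hat S_{2l}=S^\star$ for all large $l$ with probability one. If $d=1$ and $\beta<1/\log\varphi$, this event has probability zero.*

**Proof.** Inferior structures are rejected as before. Fix an extension, let $W$ approximate the partial sums of $s_t$, and write $K=K_l$. Define

$$X_i=\sqrt{K/l}\,\big(W(il/K)-W((i-1)l/K)\big),\qquad X'=\big(W(2l)-W(l)\big)/\sqrt l .$$

Lemma 1(b) is uniform over time windows, so Lemma 4 holds uniformly over the blocks. Together with Lemma 1(c) it gives, with probability one,

$$\frac{2l}{K}\big(J_{2l}(S)-J_{2l}(S^\star)\big)=\Lambda_l+o(1),\qquad \Lambda_l=\sum_i|X_i|^2-\frac2{\sqrt K}\sum_iX_i\cdot X' .$$

The form $x^2-2xx'$ has eigenvalues $\varphi$ and $-1/\varphi$. If $\sigma_k^2$ are the eigenvalues of the covariance of $W$, it follows that $\Lambda_l$ is distributed as

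$$\sum_k\sigma_k^2\big(\chi^2_{K-1}+\varphi\chi_1^2-\varphi^{-1}\chi_1^2\big),$$

where all the chi-square variables are independent. For $0<t<\varphi$ we obtain

$$E\exp\big(-t\Lambda_l/(2\max_k\sigma_k^2)\big)\le C_t(1+t)^{-K/2}.$$

Since $1+\varphi=\varphi^2$, this implies

$$P(\Lambda_l\le2)\le\varphi^{-(1-o(1))K}. \qquad (16)$$

When $d_S=1$, restrict the middle chi-square variable to $[0,1]$ and apply $P(\chi_1^2>x)\ge c_\epsilon e^{-(1+\epsilon)x/2}$ to the last. Averaging over $\chi^2_{K-1}$ and letting $\epsilon\to0$ gives

$$P(\Lambda_l\le-2)\ge\varphi^{-(1+o(1))K}. \qquad (17)$$

Suppose $\beta\log\varphi>1$. For $2^j\le l\le2^{j+1}$ with $j$ large, $K$ takes at most two values, and $K\sim\beta\log j$. For each value, regard $\Lambda_l$ as a function of real $l$, and take a grid with spacing $2^jK^{-12}$.

Except with probability $O(e^{-c_1K^2})$ for some $c_1>0$, which is summable in $j$, two bounds hold on $[0,2^{j+2}]$. First, $|W|\le2^{j/2}K$. Second, every increment of $W$ over a time of at most $2^{j+1}K^{-12}$ has norm at most $2^{j/2}K^{-5}$. Then the $X_i$ and $X'$ are $O(K^{3/2})$ and vary by $O(K^{-9/2})$ between grid points, so $\Lambda_l$ varies by $o(1)$.

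By (16), the probability that $\Lambda_l\le2$ somewhere on the grid is at most $j^{-\beta\log\varphi+o(1)}$, which is summable. Hence $\Lambda_l>1$ for all large $l$, and the extension is eventually rejected.

Now suppose $d_S=1$ and $\beta\log\varphi<1$. Choose $\epsilon>0$ with $(1+\epsilon)\beta\log\varphi<1$, and put $l_j=\lfloor\exp(j^{1+\epsilon})\rfloor$. For large $j$, the increments of $W$ before time $2l_{j-1}$ enter $\Lambda_{l_j}$ only through the summand $\sqrt{K/l_j}\,W(2l_{j-1})$ of $X_1$. Replace this summand by an independent copy, for each $j$.

The resulting variables are independent and have the same laws as the $\Lambda_{l_j}$. They differ from the $\Lambda_{l_j}$ by $o(1)$ with probability one, since $l_{j-1}/l_j=O(e^{-j^\epsilon})$. By (17) and the second Borel–Cantelli lemma, $\Lambda_{l_j}\le-1$ infinitely often. □

Theorem 3 is the counterpart for validation of the Hannan–Quinn threshold [6]. The constant $1/\log\varphi\approx2.08$ does not depend on the system, on the noise level, or on whether the system belongs to the model set.

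## 4 Conclusions

Whether separate validation data identify the model structure with probability one is decided by the product of the number of estimation sets and the number of superfluous parameters. If this product is at least three, the series (1) determines the admissible splits. If it is one or two, no gradually growing split succeeds outside degenerate cases, because the larger fitted model really is the better predictor infinitely often. Theorems 2 and 3 give exact conditions for two modified procedures.

The analysis assumes stationary data with moments of all orders, finitely many structures, and identifiable extensions. It does not cover extensions that lose identifiability, such as those with pole-zero cancellations.
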